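# Lossless Convex Design of Obstacle-Avoiding Control Barrier Functions for Integrator Chains Under Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex keep-out regions around a convex obstacle can be enforced by continuous controllers with bounded inputs. The systems are integrator chains of any, possibly mixed, relative degrees of at least two, with separate convex input bounds for axes of different degree. Up to an arbitrarily small margin, a region can be enforced if and only if it exceeds the obstacle, in every direction, by the stopping distance. A single convex program attains this limit on any compact design set of non-position states, and returns a smooth control barrier function (CBF) and a smooth controller. The controller is static if the highest derivatives in the state are constant on the design set. For relative degrees of at least three, this covers all cruising velocities in a bounded range. On other design sets a first-order filter suffices, and memory can be necessary. We also give a convex program that is lossless among static feedbacks for every controllable linear system whose obstacle is bounded in all coordinates.

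## I. Introduction

Collision avoidance is a basic safety requirement for a controlled vehicle. A control barrier function meets it by describing a set of states that avoids the obstacle and that feedback can keep invariant [2]. Constructing one is difficult: the safe set is not convex, the input is bounded, and it reaches the position only through several integrations. The invariance condition is also bilinear in the barrier and the controller.

Wang, Margellos, Papachristodoulou and De Persis [1] removed the bilinearity for quadratic barriers and affine feedback. Their *global design* is one semidefinite program that minimizes an ellipsoid of excluded positions. They left open how to use higher degrees and how to include input constraints in that design. Behind these lie two further questions: (i) how small can the excluded region be made by *any* continuous controller, and (ii) can a convex program reach that limit? We answer both for integrator chains, with the region measured by its convex hull.

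### A. Motivating Cases

**Case 1 (Braking and swerving).** Consider the planar vehicle $\ddot y=u$ of [1], with $\|u\|\le1$, speed $V$, and the unit disc as obstacle. Full sideways acceleration, away from the centre line, saves every position at distance greater than $1+\sqrt2\,V$ from the centre. This rule is discontinuous, since it chooses between left and right. Theorem 1 shows that every continuous controller needs the distance $1+V^2/2$. For $V=20$, the two distances are about $29$ and $201$. The largest control invariant set is therefore the wrong benchmark for the keep-out distance of a smooth CBF.

**Case 2 (Relative degree three).** Let one axis obey $\dddot y_1=u_1$, with state $(y_1,\dot y_1,\ddot y_1)$. The global program of [1] requires
$$A\Omega+\Omega A^\top+BY+Y^\top B^\top\succeq0,$$
where $\Omega$ is block diagonal and negative definite on the non-position states. The diagonal entry for $y_1$ is zero, so its row must vanish. But the entry $(y_1,\dot y_1)$ equals $\Omega_{\dot y_1\dot y_1}<0$. In these coordinates the program is infeasible, even without input bounds. Theorem 4 gives designs arbitrarily close to optimal for such chains, with input bounds.

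### B. Related Work

One group of methods uses sum-of-squares (SOS) programming. The convex co-design of [1] was carried to uncertain discrete-time systems in [3]. Higher-degree barriers with input bounds are usually found by alternation [4], [5], without a guarantee of global optimality. Legat and Jungers [6] showed that support functions give convex conditions for controlled invariance of a convex set. We use their parameterization for the *excluded* positions, one velocity at a time.

A second group builds the barrier from a backup manoeuvre [7], [8], often smoothed by a soft minimum [9], or from a separating hyperplane chosen online [10]. Our proof starts from a smoothed backup barrier for each hyperplane. Steering along the normal at the nearest point is Krasovskii's extremal aiming [11]. The new step joins these barriers into one smooth barrier without enlarging the prescribed keep-out regions.

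A third group studies what is possible at all. That a choice between left and right needs a discontinuity is classical [12], [13], and that swerving beats braking at high speed is well known [14]. Topological necessary conditions [15], [16] and converse theorems [17] concern a given candidate set. We know of no earlier characterization of the keep-out regions of continuous controllers, or of a convex program that attains them.

### C. Contribution

The main result is Theorem 4. It applies to integrator chains with blockwise input bounds, and to damped vehicles with nonnegative, decoupled impulse responses. It identifies, up to an arbitrarily small margin, three families of convex keep-out regions:

- those that some continuous controller enforces;
- those that satisfy an explicit stopping-distance inequality;
- those that one convex program certifies.

For integrator chains, the resulting feedback is static when the highest derivatives are constant on the design set. Otherwise it uses a first-order filter, and Proposition 1 shows that memory cannot always be avoided. Theorem 5 treats all controllable linear systems when the obstacle is bounded in every coordinate, and bounds the degree needed.

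### D. Organization

Definitions are in Section II and the results in Section III. Section IV solves two examples in closed form, and Section V states what remains open.

## II. Preliminaries

### A. Notation

The unit sphere and the closed unit ball are $\mathbb S$ and $\mathbb D$. A *body* is a compact convex set with nonempty interior. The support function of a compact set $\mathcal K$ is $h_{\mathcal K}(p)=\max_{y\in\mathcal K}p^\top y$. We write $t_+=\max\{t,0\}$. *Smooth* means $C^\infty$ on a neighbourhood of the set in question.

### B. Safety and CBF

Consider
$$\dot x=Ax+Bu,\qquad x=(y,z),\qquad u\in\mathcal U,\tag{1}$$
with position $y\in\mathbb R^k$, $k\ge2$, and internal state $z$. The input set $\mathcal U$ is a body with $0$ in its interior. The obstacle is a body $\mathcal O\subset\mathbb R^k$. A trajectory is *safe* if $y(t)\notin\mathcal O$ for all $t\ge0$.

**Definition 1.** A *continuous controller* assigns an input signal with values in $\mathcal U$ to each initial state of a given set, so that $x(t)$ depends continuously on $x(0)$ for every $t$. A body $\mathcal R$ is a *keep-out region at $z$* for this controller if every initial state $(y,z)$ with $y\notin\operatorname{int}\mathcal R$ is assigned a safe trajectory.

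This includes all locally Lipschitz static, time-varying and dynamic feedbacks with continuous initialization.

**Definition 2.** Let $\mathcal Z=\{z:c_j(z)\ge0\ \forall j\}$ for finitely many smooth $c_j$, and let $\mathcal B=\{(y,z):z\in\mathcal Z,\ b(y,z)\ge0\}$. Suppose that $b$ and a feedback $u(x)\in\mathcal U$ are smooth on $\mathcal B$. We call $b$ a *CBF with envelope $\mathcal Z$*, and $u(x)$ a *safe controller*, if:

1. no state in $\mathcal B$ has $y\in\mathcal O$;
2. at every point of $\mathcal B$, each of $b,c_j$ that vanishes has positive closed-loop derivative.

The set $\mathcal B$ is then forward invariant.

### C. Support Functions

For smooth $h$, and $p,e\in\mathbb S$ with $e\perp p$, put
$$X_h(p)=\nabla h+(h-p^\top\nabla h)p,\qquad Q_h(p,e)=e^\top\nabla^2h\,e+h-p^\top\nabla h.$$
These are the gradient and the Hessian form of the positively homogeneous extension of $h|_{\mathbb S}$. Both are linear in $h$. If $h$ also depends on $z$, they are taken with respect to $p$.

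**Lemma 1** ([18, Sections 1.7, 2.5 and 3.4]).

1. If $h$ is smooth and $Q_h>0$, then $h|_{\mathbb S}$ is the support function of a body with smooth boundary. Its boundary point with outer normal $p$ is $X_h(p)$.
2. For every body $\mathcal K$ and $\mu>0$, there is a polynomial $h$ with $Q_h>0$ and $h_{\mathcal K}-\mu<h<h_{\mathcal K}$ on $\mathbb S$.

Part 2 follows by shrinking $\mathcal K$ slightly, approximating it by a smooth body of positive curvature, and approximating the support function in $C^2$.

## III. Convex Design for Linear Systems

Sections III-A to III-C concern *vehicles*, meaning systems (1) whose dynamics do not depend on position:
$$\dot y=Cz+Du,\qquad \dot z=Fz+Gu.\tag{2}$$
With $P(t)=\int_0^tCe^{Fs}ds$ and the impulse response $H(t)=D+P(t)G$,
$$y(t)-y(0)=P(t)z(0)+\int_0^tH(t-s)u(s)\,ds.\tag{3}$$

### A. A Limit for Continuous Controllers

Define the *stopping distance* in front of a wall with normal $p\in\mathbb S$ by
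$$\Delta(p,z)=\sup_{t\ge0}\Big\{-p^\top P(t)z-\int_0^th_{\mathcal U}\big(H(s)^\top p\big)\,ds\Big\}.\tag{4}$$

**Theorem 1.** For any vehicle (2), if $\mathcal R$ is a keep-out region at $z$ for a continuous controller, then
$$h_{\mathcal R}(p)\ge h_{\mathcal O}(p)+\Delta(p,z)\qquad\forall p\in\mathbb S.\tag{5}$$

*Proof.* Fix $t\ge0$ and $o\in\mathcal O$. Let $\Gamma$ be the closure of the set of all displacements (3). It is compact and convex, and
$$h_\Gamma(p)\le p^\top P(t)z+\int_0^th_{\mathcal U}(H(s)^\top p)\,ds.$$
The controller assigns a displacement $\gamma(y)\in\Gamma$ continuously to each $y\notin\operatorname{int}\mathcal R$. Extend it to a continuous map $\gamma:\mathbb R^k\to\Gamma$, using Tietze's theorem and the projection onto $\Gamma$.

By Brouwer's theorem, $y\mapsto o-\gamma(y)$ has a fixed point $y$ in $o-\Gamma$. If $y\notin\operatorname{int}\mathcal R$, its trajectory would reach $o$ at time $t$. Hence $y\in\mathcal R$, which proves $\mathcal O\subseteq\mathcal R+\Gamma$. Take support functions, and then the supremum over $t$. ∎

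Thus a continuous controller needs as much room as if every supporting plane of the obstacle were a wall.

### B. Global Design

We write the controller in terms of the normal $p$ instead of the position. In these coordinates it can be chosen before the obstacle is known.

**Definition 3.** An *escape law* is a smooth map $\kappa(p,z)$ together with a compact envelope $\mathcal Z$. Apply $u=\kappa(p,z)$ with $p$ frozen, and put $\ell(t,p,z)=-p^\top(y(t)-y(0))$, where $z=z(0)$. We require, on $\mathbb S\times\mathcal Z$:

1. $\kappa(p,z)\in\operatorname{int}\mathcal U$;
2. $\dot c_j>0$ wherever $c_j=0$;
3. $\ell(T,p,z)<0$ for one fixed $T>0$.

Conditions 2 and 3 give $\ell(t+T,p,z)<\ell(t,p,z)$. The stopping distance of the law,
$$\Delta_\kappa(p,z)=\sup_{t\ge0}\ell(t,p,z)=\max_{0\le t\le T}\ell(t,p,z),$$
is therefore continuous and nonnegative.

Let $\mathcal E\subseteq\mathcal Z$ be a compact *design set*, and let $\mathcal R(z)$, $z\in\mathcal E$, be a Hausdorff-continuous family of bodies. Consider the following program for a polynomial $h(p,z)$:
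$$h>h_{\mathcal O}\quad\text{on }\mathbb S\times\mathcal Z,\tag{6a}$$
$$Q_h>0\quad\text{on }\mathbb S\times\mathcal Z,\ \text{for all unit }e\perp p,\tag{6b}$$
$$p^\top(Cz+D\kappa)-\nabla_zh^\top(Fz+G\kappa)>0\quad\text{on }\mathbb S\times\mathcal Z,\tag{6c}$$
$$h(p,z)<h_{\mathcal R(z)}(p)\quad\text{on }\mathbb S\times\mathcal E.\tag{6d}$$

Every constraint is affine in the coefficients of $h$, so the program is convex. One may replace (6d) by a convex cost, such as the mean width $\int_{\mathbb S}h\,dp$ averaged over $\mathcal E$. If $0\in\mathcal O$, the cost $\operatorname{Tr}(\overline\Omega)$ of [1] is obtained with the convex constraint $h^2\le p^\top\overline\Omega p$.

For polynomial data, (6) consists of strict polynomial inequalities on compact basic semi-algebraic sets. After a redundant ball constraint is added, Putinar's theorem [19] gives SOS certificates for every solution. Since all inequalities are strict, other data can first be approximated by polynomials.

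**Theorem 2.** Let $h$ solve (6), and put
$$b(y,z)=\max_{p\in\mathbb S}\{p^\top y-h(p,z)\}.\tag{7}$$
On $\mathcal B$ the maximizer $p(y,z)$ is unique. Moreover:

1. $b$ is a CBF with envelope $\mathcal Z$ and safe controller $u=\kappa(p(y,z),z)$;
2. $\mathcal R(z)$ is a keep-out region at every $z\in\mathcal E$.

*Proof.* By (6b) and Lemma 1, $h(\cdot,z)$ is the support function of a smooth body $\mathcal K(z)$, and $b$ is the signed distance to it. For $b\ge0$, the maximizer is the normal at the nearest point of $\mathcal K(z)$. The second derivative of the maximized function along $\mathbb S$ is $-(Q_h+b)<0$. By the implicit function theorem, $p(y,z)$ and $b$ are smooth on $\mathcal B$, with $\nabla_yb=p$ and $\nabla_zb=-\nabla_zh$.

Hence (6c) states that $\dot b>0$. The conditions on $c_j$ and on the input hold for every $p$ by Definition 3. Finally, (6a) gives $\mathcal O\subset\operatorname{int}\mathcal K(z)$, and (6d) gives $\mathcal K(z)\subset\operatorname{int}\mathcal R(z)$. ∎

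### C. Losslessness

The natural candidate for $h$ is $h_{\mathcal O}+\Delta_\kappa$. At high speed it violates (6b), and the maximizer in (7) jumps between left and right. We restore convexity by using a part of the state that records where the vehicle has been steering.

**Definition 4.** A *marker* for an escape law is a smooth map $\xi(z)\in\mathbb R^k$ that satisfies
$$\dot\xi=-\lambda\xi+\beta(z)X_\sigma(p)\quad\text{on }\mathbb S\times\mathcal Z.\tag{8}$$
Here $\lambda>0$, the functions $\beta(z)$ and $\sigma(p)$ are smooth and positive, and $Q_\sigma>0$.

Any escape law acquires a marker if we append to $z$ the *filter*
$$\dot\xi=-\xi+p,\qquad\xi(0)=0.\tag{9}$$
The extended system is a vehicle with inputs in $\mathcal U\times2\mathbb D$. Its escape law is $(\kappa,p)$, its envelope is $\mathcal Z\times2\mathbb D$, and its design set is $\mathcal E\times\{0\}$. Equation (8) holds with $\lambda=\beta=\sigma=1$.

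**Theorem 3.** Consider any vehicle (2) and any escape law with a marker that vanishes on $\mathcal E$. Program (6) is feasible at some degree if and only if
$$h_{\mathcal R(z)}(p)>h_{\mathcal O}(p)+\Delta_\kappa(p,z)\quad\text{on }\mathbb S\times\mathcal E.\tag{10}$$

*Proof.* Dots denote derivatives under the escape law with $p$ frozen, so that (6c) reads $p^\top\dot y-\dot h>0$. If $h$ is feasible, integration gives
$$h(p,z)\ge h(p,z(t))+\ell(t,p,z)>h_{\mathcal O}(p)+\ell(t,p,z).$$
Together with (6d), this proves (10). We prove the converse in three steps.

*Step 1: a smooth barrier for each wall.* Choose $\epsilon>0$ so that the gap in (10) is at least $3\epsilon$. Choose a smooth $h_0(p)$ with $h_{\mathcal O}+\epsilon<h_0<h_{\mathcal O}+2\epsilon$, and put
$$h_1=h_0+\frac1\nu\log J,\qquad J(p,z)=\int_0^Te^{\nu\ell(t,p,z)}dt.$$
Since $\ell$ is uniformly Lipschitz in $t$, the function $\nu^{-1}\log J$ tends uniformly to $\Delta_\kappa$ as $\nu\to\infty$. Fix $\nu$ so that the error is less than $\epsilon$. Then $h_1$ satisfies (6a) and (6d).

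Along a trajectory, $J(p,z(s))=e^{-\nu\ell(s,p,z)}\int_s^{s+T}e^{\nu\ell(t,p,z)}dt$. Differentiation at $s=0$ gives
$$p^\top\dot y-\dot h_1=\frac{1-e^{\nu\ell(T,p,z)}}{\nu J}\ge m\tag{11}$$
for some constant $m>0$. Thus (6c) holds too.

*Step 2: convexity where $\xi=0$.* There is a smooth $\hat h>h_1$ on $\mathbb S\times\mathcal Z$ that satisfies (6b) and (6d). Near $z_0\in\mathcal E$, a close inner approximation of $h_{\mathcal R(z_0)}$ from Lemma 1 has these properties. Near $z_0\notin\mathcal E$, a large constant has them. A partition of unity in $z$ joins these choices and preserves all three inequalities.

Let $\phi=\hat h-h_1$ take values in $[\phi_-,\phi_+]$, with $\phi_->0$. Choose a smooth nondecreasing $\Theta:\mathbb R\to[0,\infty)$ that is the identity on $[\phi_-,\phi_+]$ and has $\Theta'=0$ outside $[0,\phi_++1]$. Put
$$h_2=h_1+\Theta(\phi-Np^\top\xi).$$
Wherever $\Theta'\ne0$, we have $N|p^\top\xi|\le\phi_++1$. There, (8) and $p^\top X_\sigma=\sigma$ give
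$$\frac d{dt}(\phi-Np^\top\xi)\le\max|\dot\phi|+\lambda(\phi_++1)-N\min(\beta\sigma).$$
Fix $N$ so that the right side is negative. Then $h_2\ge h_1$ and $\dot h_2\le\dot h_1$. Where $\xi=0$, we have $h_2(\cdot,z)=\hat h(\cdot,z)$ on $\mathbb S$, and hence $Q_{h_2}>0$.

*Step 3: convexity where $\xi\ne0$.* Let $\mathcal W$ be the body with support function $\sigma$, and let $\tau(\xi)=\min\{t\ge0:\xi\in t\mathcal W\}$ be its gauge. Then $p^\top\xi\le\tau(\xi)\sigma(p)$. Also, $\tau(\xi+tw)\le\tau(\xi)+t$ for $w\in\mathcal W$ and $t\ge0$.

For $\delta>0$, convolution with a narrow even mollifier gives a smooth convex $\tau_\delta$ with
$$\tau\le\tau_\delta\le\tau+\delta,\qquad\nabla\tau_\delta^\top w\le1\ \ (w\in\mathcal W),\qquad\nabla\tau_\delta(\xi)^\top\xi\ge\tau(\xi)-\delta.$$
The last inequality follows from convexity and $\tau_\delta(0)\le\delta$. Define
$$\Pi=\tau_\delta(\xi)\,\sigma(p)-p^\top\xi\ge0.$$
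Its curvature satisfies $Q_\Pi=\tau_\delta Q_\sigma\ge\tau Q_\sigma$. Since $X_\sigma(p)\in\mathcal W$, equation (8) gives
$$\dot\Pi\le(\beta-\lambda\tau+\lambda\delta)\sigma+\lambda p^\top\xi-\beta\sigma\le\lambda\delta\sigma.$$

On the compact set where $Q_{h_2}\le0$, the function $\tau(\xi)$ is bounded away from zero. So there is $M>0$, independent of $\delta$, with $Q_{h_2}+M\tau Q_\sigma>0$ everywhere. The function $h_3=h_2+M\Pi$ satisfies (6a) and (6b).

Now take $\delta$ so small that $M\lambda\delta\max\sigma<m$ and that $\hat h+M\delta\sigma<h_{\mathcal R(z)}$ on $\mathbb S\times\mathcal E$. The first condition and (11) give (6c). The second gives (6d), because $\xi=0$ on $\mathcal E$. All four inequalities are strict on compact sets, so a polynomial close enough to $h_3$ in $C^2$ solves (6). ∎

It remains to find an escape law whose stopping distance approaches (4).

**Assumption 1.** The position and the input split into blocks $y_i,u_i\in\mathbb R^{k_i}$, with $\mathcal U=\prod_i\mathcal U_i$, and one of the following holds.

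- **(a) Integrator chains.** $y_i^{(r_i)}=u_i$ with $r_i\ge2$, and $z$ consists of $\dot y_i,\dots,y_i^{(r_i-1)}$. We write $a=(y_i^{(r_i-1)})_i$ for the highest derivatives.
- **(b) Damped vehicles.** $F$ is Hurwitz and $H(t)=\operatorname{diag}(H_i(t)I_{k_i})$, with scalar $H_i(t)\ge0$ and $\lim_{t\to\infty}H_i(t)>0$.

With a single block, $\mathcal U$ is arbitrary. In case (a), $H$ has the same diagonal form, with $H_i(t)=t^{r_i-1}/(r_i-1)!$.

**Lemma 2.** Under Assumption 1, for every compact $\mathcal E$ and $\varepsilon>0$, there is an escape law with $\mathcal E\subseteq\mathcal Z$ and $\Delta_\kappa<\Delta+\varepsilon$ on $\mathbb S\times\mathcal E$. In case (a), for any prescribed $a^\circ$, it can be chosen to have a marker equal to $a-a^\circ$ on $\mathcal E$. The law does not depend on the obstacle.

*Proof.* Take $\alpha\in[1/2,1)$ and a small $\mu>0$. Lemma 1 gives a polynomial $\sigma>0$ with $Q_\sigma>0$ and $\alpha h_{\mathcal U}-\mu<\sigma<\alpha h_{\mathcal U}$. Put $w=X_\sigma(p)\in\alpha\mathcal U$. Each $p_i^\top w_i$ is at most $\alpha h_{\mathcal U_i}(p_i)$, and their sum is $\sigma(p)$. Therefore
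$$p_i^\top w_i\ge\alpha h_{\mathcal U_i}(p_i)-\mu\ge c\|p_i\|-\mu,\tag{12}$$
where $c>0$ depends only on $\mathcal U$.

We will find a time $T_0$, independent of the accuracy parameters, with two properties for trajectories from $\mathcal E$:

- $p^\top\dot y>0$ for $t\ge T_0$;
- on $[0,T_0]$, the deficit $h_{\mathcal U_i}(p_i)-p_i^\top u_i$ can be made uniformly as small as we wish.

By the first property, $\ell$ attains its maximum in $[0,T_0]$. Since $h_{\mathcal U}(H^\top p)=\sum_iH_ih_{\mathcal U_i}(p_i)$, the second property and (3), (4) then give $\Delta_\kappa<\Delta+\varepsilon$.

*Case (b).* Let $\kappa=w$. Let $\mathcal Z\supseteq\mathcal E$ be a Lyapunov ellipsoid for $F$, large enough to be strictly invariant for all inputs in $\mathcal U$. We have
$$p^\top\dot y=p^\top Ce^{Ft}z+\sum_iH_i(t)\,p_i^\top w_i.$$
By (12), this exceeds a positive constant after some time $T_0$, uniformly in $p$, $z\in\mathcal Z$, $\alpha$ and small $\mu$. This gives condition 3 of Definition 3 and the first property. The second follows as $\alpha\to1$ and $\mu\to0$.

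*Case (a): construction.* We add weak damping. Put $n_i=r_i-1$. For $0<\lambda\le1/2$, use the linear coordinates
$$\zeta_{ij}=\Big(\frac d{dt}+\lambda\Big)^{j-1}\dot y_i,\qquad1\le j\le n_i.$$
Let $\eta$ collect the components of $z$ other than $a$. Then $\zeta_{in_i}-a_i$ is linear in $\eta$, with coefficients $O(\lambda)$. Fix a smooth, compactly supported $\chi(\eta)$ equal to $1$ on $\mathcal E$, and put
$$\omega_i=a_i^\circ+\chi(\eta)(\zeta_{in_i}-a_i),\qquad\xi_i=\zeta_{in_i}-\omega_i.$$
On $\mathcal E$ we have $\xi=a-a^\circ$. Choose $K\ge1$, independent of $\lambda$, that bounds $\|\omega\|$ everywhere, $\|u\|$ on $\mathcal U$, and $\|\xi\|$ and all $\|\zeta_{ij}\|$ on $\mathcal E$.

For $L\ge2K$, choose a smooth $\beta(\xi)\in(0,1]$ that equals $1$ for $\|\xi\|\le L/2$ and is less than $\lambda L/K$ for $\|\xi\|=L$. Since $\dot\xi$ equals $u$ plus a smooth function of $z$, equation (8) defines a smooth law $u=\kappa(p,z)$. Take the compact envelope
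$$\mathcal Z=\{\|\xi\|\le L,\ \ \|\zeta_{ij}\|\le L(3/\lambda)^{n_i-j}\text{ for }j<n_i\}\supseteq\mathcal E.$$
On it, $\|\zeta_{in_i}\|\le2L$. Condition 2 of Definition 3, for the squared norms, follows from (8) and $\dot\zeta_{ij}=-\lambda\zeta_{ij}+\zeta_{i,j+1}$.

The binomial formula gives, on $\mathcal Z$,
$$\kappa_i=\beta w_i+\dot\omega_i+\lambda\omega_i+\sum_{j=1}^{n_i}\binom{n_i}{j-1}(-\lambda)^{n_i-j+1}\zeta_{ij}=\beta w_i+O(\lambda L).\tag{13}$$
Here $\dot\omega=O(\lambda L)$, because $\nabla\omega=O(\lambda)$ and $\dot\eta=O(L)$ on the support of $\chi$. Since $\beta w\in\alpha\mathcal U$, condition 1 holds when $\lambda L$ is small compared with $1-\alpha$.

*Case (a): long-time behaviour.* Along a trajectory,
$$\xi(t)=e^{-\lambda t}\xi(0)+\theta(t)w,\qquad\dot\theta=\beta-\lambda\theta,\qquad\theta(0)=0,$$
so $0\le\theta\le\min\{t,1/\lambda\}$. Put $\theta_0=(2K+1)/c$, and require $L\ge2K(1+\theta_0)$ and $\lambda\theta_0\le1/2$.

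Start from $\mathcal E$. Whenever $\theta\le\theta_0$, we have $\beta=1$ and $\dot\theta\ge1/2$. Hence $\theta\ge\theta_0$ for $t\ge2\theta_0$. Put $q_{ij}=p_i^\top\zeta_{ij}+\mu\lambda^{-(n_i-j+1)}$. By (12),
$$q_{in_i}\ge(c\theta-2K)\|p_i\|,\qquad\dot q_{ij}=-\lambda q_{ij}+q_{i,j+1}\quad(j<n_i).$$

Consider the following property of a function $q$: for some $K'$ and $T'$, we have $q\ge-K'\|p_i\|$ always, and $q\ge\|p_i\|$ for $t\ge T'$. It holds for $q_{in_i}$ with $K'=2K$ and $T'=2\theta_0$.

The property passes from $q_{i,j+1}$ to $q_{ij}$. Indeed, $q_{ij}(0)\ge-K\|p_i\|$ gives $q_{ij}\ge-(K+K'T')\|p_i\|$ for all $t$. After time $T'$, we have $\dot q_{ij}\ge\|p_i\|/2$ whenever $q_{ij}\le\|p_i\|$.

Thus there is $T_0$, depending only on $K$, $c$ and the $r_i$, such that
$$p^\top\dot y\ge1-\mu\sum_i\lambda^{-n_i}\ge\tfrac12\qquad(t\ge T_0),$$
provided $\mu$ is small. From any point of $\mathcal Z$, the same argument applies once $e^{-\lambda t}L\le K$, with a uniform time that depends on $L$ and $\lambda$. This gives condition 3.

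Finally, require $L\ge2K(1+T_0)$. Then $\beta=1$ on $[0,T_0]$ for trajectories from $\mathcal E$. By (12) and (13), the deficit there is $O(1-\alpha+\lambda L+\mu)$. Choose $\alpha$, $L$, $\lambda$ and $\mu$ in this order. ∎

We can now state the main result.

**Theorem 4.** Let Assumption 1 hold. Let $\mathcal E$ be compact, and let $\mathcal R(z)$, $z\in\mathcal E$, be a continuous family of bodies. The following are equivalent.

1. For every $\varepsilon>0$, some continuous controller has the keep-out region $\mathcal R(z)+\varepsilon\mathbb D$ at every $z\in\mathcal E$.
2. $h_{\mathcal R(z)}(p)\ge h_{\mathcal O}(p)+\Delta(p,z)$ on $\mathbb S\times\mathcal E$.
3. For every $\varepsilon>0$, program (6) for the regions $\mathcal R(z)+\varepsilon\mathbb D$ is feasible at some degree, with the law of Lemma 2 and the filter (9).

For integrator chains with $a$ constant on $\mathcal E$, the filter can be omitted in statement 3. The program then returns a CBF and a static feedback on the original state space.

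*Proof.* Theorem 1 with $\varepsilon\to0$ shows that 1 implies 2. If 2 holds, Lemma 2 gives (10) for the enlarged regions, and Theorem 3 gives 3. Theorem 2 shows that 3 implies 1. If $a=a^\circ$ on $\mathcal E$, the marker of Lemma 2 vanishes on $\mathcal E$, so Theorem 3 applies without the filter. ∎

The condition for static feedback cannot simply be dropped.

**Proposition 1.** For $\ddot y=u$ in the plane with $\|u\|\le1$, there are a disc $\mathcal O$, a compact $\mathcal E$ and a continuous family of discs $\mathcal R(v)$ that satisfy statement 2 of Theorem 4 and have the following property. For all small $\varepsilon>0$, no locally Lipschitz static feedback $\mathbb R^4\to\mathbb D$ has the keep-out regions $\mathcal R(v)+\varepsilon\mathbb D$ throughout $\mathcal E$.

*Proof.* Write $v=\dot y$. Take $\mathcal O=(0,-4)+\mathbb D$, $v^\circ=(-4,-1)$ and $\mathcal E=v^\circ+\mathbb D$. Put
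$$g(p,v)=h_{\mathcal O}(p)+\tfrac12(-p^\top v)_+^2,\qquad\rho(v)=\max_{p\in\mathbb S}g(p,v),\qquad\mathcal R(v)=\rho(v)\mathbb D.$$
Since $g=h_{\mathcal O}+\Delta$, statement 2 holds. For $p=(\cos\vartheta,\sin\vartheta)$ with $p^\top v^\circ<0$,
$$g(p,v^\circ)=9-\tfrac{15}2\sin^2\vartheta-4\sin\vartheta\,(1-\cos\vartheta),$$
and $g(p,v^\circ)\le5$ for the other $p$. So $\rho(v^\circ)=9$, attained only at $p^\circ=(1,0)$. With $y^\circ=(9,0)$, we also have $g(p,v^\circ)<p^\top y^\circ$ for $p\ne p^\circ$ near $p^\circ$.

Suppose that feedbacks exist for a sequence $\varepsilon\to0$. Apply the fixed-point argument of Theorem 1 to each closed loop, with $o=(1,-4)$ and $t=4$. It gives a colliding state $(y_\varepsilon,v^\circ)$ with $p^{\circ\top}y_\varepsilon\ge9$. As $\|y_\varepsilon\|\le9+\varepsilon$, we get $y_\varepsilon\to y^\circ$.

The feedback is static, so all states on the backward trajectory of $(y_\varepsilon,v^\circ)$ collide too. By the Arzelà–Ascoli theorem, we obtain an admissible trajectory on $[-1,0]$ that ends at $(y^\circ,v^\circ)$ and satisfies $\|y(t)\|\le\rho(v(t))$.

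For small $t<0$, let $p$ maximize $g(\cdot,v(t))$. It is close to $p^\circ$. On $[t,0]$, the derivative of $p^\top y-g(p,v)$ is $(p^\top v)(1-p^\top u)\le0$. Hence
$$0\ge p^\top y(t)-\rho(v(t))\ge p^\top y^\circ-g(p,v^\circ)\ge0.$$
Equality forces $p=p^\circ$ and $y_2(t)=0$. This holds for all small $t<0$, contradicting $\dot y_2(0)=-1$. ∎

### D. Obstacles Bounded in All Coordinates

Now let $x=y\in\mathbb R^n$, with arbitrary $A$ and $B$. Here the controller can be a decision variable. Given a body $\mathcal R$ and $\varepsilon\in(0,1]$, seek polynomials $h(p)$ and $\kappa(p)$ of degree at most $d$ such that, on $\mathbb S$,
$$h_{\mathcal O}<h<h_{\mathcal R}+\varepsilon,\quad Q_h>0,\quad\kappa\in\operatorname{int}(\mathcal U+\varepsilon\mathbb D),\quad p^\top(AX_h+B\kappa)>0.\tag{14}$$
This program is jointly convex in $(h,\kappa)$.

**Theorem 5.**

1. A solution of (14) gives, through (7), a CBF and a safe controller $\kappa(p(x))$. The inputs lie in $\mathcal U+\varepsilon\mathbb D$, and $\mathcal R+\varepsilon\mathbb D$ is a keep-out region.
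2. Let $(A,B)$ be controllable. If a locally Lipschitz static feedback $u:\mathbb R^n\to\mathcal U$ has the keep-out region $\mathcal R$, then (14) is feasible with $d\le K/\varepsilon^2$. The constant $K$ depends only on $A$, $B$, $\mathcal U$ and $\mathcal R$.

*Proof.* Part 1 follows as in Theorem 2, since $x=X_h(p)$ where $b=0$.

For part 2, reverse time. Backward closed-loop trajectories from $\mathcal O$ stay in $\mathcal R$. The closure of their union is a compact, backward invariant set. Let $h_0$ be its support function. For almost every $p$, the maximizer of $p^\top x$ on this set is $x_0=\nabla h_0(p)$. Backward invariance gives $p^\top(Ax_0+Bu(x_0))\ge0$.

By controllability, there are $\Omega\succ0$ and $Y$ with $A\Omega+\Omega A^\top+BY+Y^\top B^\top\succ0$. This is the strict form of the inequality in [1]. Put $h_1=(p^\top\Omega p)^{1/2}$, $x_1=\Omega p/h_1$ and $u_1=Yp/h_1$. Scale $(\Omega,Y)$ so that $\|x_1\|,\|u_1\|\le1/2$, and set
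$$h^*=h_0+\varepsilon h_1,\qquad x^*=x_0+\varepsilon x_1,\qquad u^*=u(x_0)+\varepsilon u_1.$$
For some $c>0$ depending only on $(\Omega,Y,A,B)$, the function $h^*-c\varepsilon$ is a support function on $\mathbb S$, and
$$h_{\mathcal O}+c\varepsilon\le h^*\le h_{\mathcal R}+\varepsilon/2,\qquad p^\top(Ax^*+Bu^*)\ge c\varepsilon\ \text{ a.e.}\tag{15}$$

We smooth by averaging over rotations, a standard device in convex geometry. Let $W\in SO(n)$ be random, with density proportional to $(n+\operatorname{Tr}W)^d$ with respect to Haar measure. Put
$$h(p)=\mathbb E\,h^*(W^\top p),\qquad\kappa(p)=\mathbb E\,u^*(W^\top p).$$
By invariance of Haar measure, both functions are continuous and restrict to trigonometric polynomials of degree at most $d$ on every great circle. The functions with this property form a closed, rotation-invariant space. This space is spanned by the spaces of spherical harmonics that it contains, and it omits $\operatorname{Re}(p_1+\mathrm ip_2)^j$ for $j>d$. So $h$ and $\kappa$ are polynomials of degree at most $d$ on $\mathbb S$.

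Averaging gives $Q_h\ge c\varepsilon$, $\kappa\in\mathcal U+\frac\varepsilon2\mathbb D$ and $X_h(p)=\mathbb E[Wx^*(W^\top p)]$. Since $n+\operatorname{Tr}W=2n-\frac12\|W-I\|_F^2$, Laplace's method gives $\mathbb E\|W-I\|=O(d^{-1/2})$. Apply (15) at $W^\top p$ and average. Each inequality changes by $O(d^{-1/2})$, so (14) holds with $d$ of order $\varepsilon^{-2}$. ∎

## IV. Analytical Examples

In both examples, $\mathcal O=\varrho\mathbb D$ and $\mathcal U=\mathbb D$.

**Example 1 (Least keep-out radius).** Let $y^{(r)}=u$, and let the vehicle cruise at speed $V$ with all higher derivatives zero. Maximizing $Vt-t^r/r!$ in (4) shows that the infimum of keep-out radii over continuous controllers is
$$\varrho+\frac{r-1}{r}\big((r-1)!\big)^{1/(r-1)}V^{r/(r-1)}.$$
For $r\ge3$, all cruising states have $a=0$. One static CBF from (6) therefore comes within any prescribed margin of this radius at every velocity in a bounded range. The discontinuous swerve of Case 1 saves every position beyond $\varrho+V(r!\,\varrho)^{1/r}$, so the ratio between the two radii is unbounded in $V$.

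**Example 2 (Optimal shape for the vehicle of [1]).** Let $\ddot y=u$ in the plane, with velocity $v\ne0$ and $\Lambda=\|v\|^2/2$. Let $\vartheta$ be the angle between $p$ and $-v$, and write $c=\cos\vartheta$. Condition (5) reads $h_{\mathcal R}\ge g=\varrho+\Lambda c_+^2$.

A keep-out region symmetric about the line of motion must contain the point of that line at distance $\varrho+\Lambda$ in the direction $-v$. Its support function is therefore at least
$$h^\star=\max\{\varrho+\Lambda c_+^2,\ (\varrho+\Lambda)c\}.$$
The first branch is active when $\Lambda c\le\varrho$. There, $g+g''$ equals $\varrho$ for $c<0$, and $\varrho+\Lambda(2-3c^2)\ge0$ for $c>0$. The second branch is linear in $p$, and the maximum has only convex corners. Hence $h^\star$ is itself a support function.

By Theorem 4, $h^\star$ describes the smallest symmetric keep-out region, up to an arbitrarily small margin. It also has the least perimeter among all keep-out regions, because averaging with the mirror image preserves both (5) and the perimeter. The region develops a sharp tip when the speed exceeds $\sqrt{2\varrho}$.

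## V. Conclusion

For the vehicles of Assumption 1, the convex keep-out regions of continuous controllers are described by linear inequalities on support functions, up to an arbitrarily small margin. One convex program attains them under input constraints, with a first-order filter when the design set requires it. Together with Theorem 5, this answers the two questions left open in [1] for the systems considered here.

The optimality concerns convex hulls of excluded positions, and says nothing about their volume. We have no degree bound for program (6), and have not tested it numerically. The exact limit remains open for general coupled vehicles, and for obstacles bounded only in position when the dynamics depend on position.
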